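\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Obs}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}

\title{Posterior error control with polylogarithmically many prior terms
for the initial state of a semilinear parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Christen2017} use expected Bayes factors to decide where to truncate a series prior, but their bound is void when the series is infinite. We determine the truncation level for an infinite series prior on the initial state of a semilinear parabolic equation on the $d$-dimensional torus. We assume that solutions stay bounded, that $m$ observations with noise level $\sigma$ are taken between a fixed time $t_0>0$ and a time $T$, and that the prior has independent, polynomially decaying Fourier coefficients with densities of bounded variation and draws in $H^{2d+1}$. Then order $(1+T+\log(1+\sqrt m/\sigma))^{d/2}$ terms keep the Bayes factor near 1, on average over the data. In the same average sense the truncated posterior, completed by a draw of the prior tail and a data-independent change of variables, reproduces the full posterior in total variation. For grid observations the order $(\log m)^{d/2}$ is also necessary, for every such equation. In particular the two-dimensional Navier--Stokes equations need order $\log m$ terms. In one example, every linear dimension reduction needs a power of $m$ dimensions to reach the same accuracy.
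\end{abstract}

\section{Introduction}\label{sec:intro}

In Bayesian uncertainty quantification for an evolution equation, the unknown $\theta$ includes the initial state $u_0$ and the data are
$$
y_j=\F_j(\theta)+\sigma\epsilon_j,\qquad j=1,\dots,m .
$$
To evaluate the Forward Map (FM) $\F$ one solves a nonlinear PDE and reads off the solution at later times. The prior $\pi$ for $u_0$ is usually a random series. A computer keeps its first $k$ terms, which gives a truncated prior $\pi_k$. This paper is about how large $k$ has to be.

\citet{Christen2017}, building on \citet{Capistran2016}, propose to settle such questions before the data are seen. They compare the numerical and the theoretical model through the Expected Absolute difference of their Bayes Factor from 1 (EABF), and bound it by a solver term plus the total variation (TV) distance $\|\pi_k-\pi\|_{TV}$. This works when the series has a random but finite number of terms. For an infinite series, such as a Gaussian Mat\'ern field, $\pi_k$ and $\pi$ are mutually singular and the bound gives no information. They also suggest that the posterior of the number of terms selects an effective dimension, without determining its size.

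We answer both questions, up to constant factors, for semilinear parabolic equations on a torus with sufficiently smooth series priors. The class includes data assimilation for the Navier--Stokes equations \citep{Cotter2009,NicklTiti2024}.

\subsection{Truncation bounds based on the forward error}

The established way to handle an infinite series is to regard truncation as an error in the FM. \citet{Cotter2010} transfer such errors to the posterior, and \citet{Sprungk2020} and \citet{Cvetkovic2025} give general stability bounds with explicit dependence on the normalization constant. \citet{Seizilles2026} study posterior contraction under misspecification, and \citet{Daza2020} apply the EABF to the solver error of a semilinear evolution equation. Likelihood-informed subspaces \citep{Cui2014,Zahm2022} choose the retained directions in a better way, and \citet{CuiZahm2021} bound their error on average over the data.

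An argument based on the FM error needs that error to be below roughly $\sigma/\sqrt m$. For the heat equation this is easy, since the discarded modes decay without touching the others. In a nonlinear equation they feed the low modes before they decay. With polynomially decaying coefficients the FM error is then bounded only by a power of $1/k$, multiplied by a factor $e^{CT}$ at time $T$. The resulting $k$ is a power of $m$ and exponential in $T$. Section~\ref{sec:growth} shows that the power of $m$ can be unavoidable for linear reductions, however the subspace is chosen.

\subsection{Results}

Let $\lambda_i$ be the eigenvalues of the linear part of the equation, and suppose that observations are taken in $[t_0,T]$ with $t_0>0$ fixed.

\begin{enumerate}
\item The effect of the discarded terms can be reproduced by a small change of the retained ones, with an error $e^{-c\lambda_{k+1}}$ after a short time (theorem~\ref{teo:comp}).
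\item This change of variables nearly preserves the prior. That gives a finite sample bound on the EABF and on the expected TV error of the full, infinite dimensional posterior (theorem~\ref{teo:main}). Predictions and physical parameters are obtained from the truncated model with no correction at all.
\item On the $d$-dimensional torus, with bounded solutions and a polynomially decaying prior with draws in $H^{2d+1}$, it is enough to take
$$
k\ \ge\ C\,\bigl(1+T+\log(1+\sqrt m/\sigma)\bigr)^{d/2}.
$$
If the draws are only in $H^s$ for an integer $s>1+d/2$, a larger exponent is enough (theorem~\ref{teo:upper}).
\item For grid observations and every equation of this class, the EABF tends to its maximal value 1 if $k=o((\log m)^{d/2})$ (theorem~\ref{teo:lower}). With draws in $H^{2d+1}$, bounded coefficients and Gaussian noise, $(\log m)^{d/2}$ is also the order of the dimension selected under a Poisson prior on the number of terms (corollary~\ref{cor:dim}).
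\end{enumerate}

\subsection{The method and its sources}

When the spectrum has a large gap, inertial manifold theory shows that every solution is tracked exponentially fast by one from a finite dimensional family \citep{Foias1988,Miklavcic1991,Zelik2014}. The gap condition fails for the Navier--Stokes equations, where approximate inertial manifolds are used instead \citep{Debussche1994}. We use the Lyapunov--Perron construction of that theory, but let the spectral cut move in time, which removes the need for a gap on a short interval. The moving cut is a form of the convex weights used to prove backward uniqueness \citep{Lees1961,Agmon1967}; see \citet{Klibanov2021} for such weights in nonlinear inverse problems.

Absorbing a perturbation into finitely many random coordinates, at a small cost in TV, is a familiar step in proofs of mixing for randomly forced fluids \citep{Shirikyan2015}. There the forcing supplies new randomness at each step, whereas here only the initial draw is available. Nonlinear dimension reduction has also been developed as a numerical technique \citep{Bigoni2022}. We do not know of an earlier polylogarithmic truncation bound for the posterior of these nonlinear problems with priors of finite smoothness.

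\section{Setting and basic lemmas}\label{sec:setting}

Let $H$ be a real Hilbert space with norm $|\cdot|$ and orthonormal base $e_1,e_2,\dots$. Let $Ae_i=\lambda_ie_i$ with $1\le\lambda_1\le\lambda_2\le\dots\to\infty$. Write $|z|_a=|A^{a/2}z|$, and $H_a$ for the corresponding space. Let $\Pi_k$ be the projection on $e_1,\dots,e_k$, and $P_\lambda$ the projection on the $e_i$ with $\lambda_i<\lambda$. The equation is
\begin{equation}\label{eqn:pde}
\dot u+Au=N(t,u),\qquad u(0)=u_0 .
\end{equation}
The nonlinearity may depend on further unknowns $\vartheta$ in a Polish space, and $\theta=(\vartheta,u_0)$. Maps of $u_0$ act on $\theta$ by leaving $\vartheta$ unchanged.

\begin{assumption}\label{assp:eq}
The map $N$ takes values in $H_{-1}$, is jointly measurable in $(\vartheta,t,u)$ and is $C^2$ in $u\in H$. There is $\beta\ge0$, and for each $R>0$ there is $L\ge1$, with the following property. For all $\vartheta$, $t$, $|u|\le R+4$ and $|h|\le1$ we have $|N(t,u)|_{-1}\le L$, and both $B=DN(t,u)$ and $B=D^2N(t,u)[h,\cdot]$ satisfy
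\begin{equation}\label{eqn:local}
|Bz|_{-1}\le L|z|,\qquad |P_\lambda B(I-P_{4\lambda})z|_{-1}\le L\lambda^{-\beta}|z|\qquad(z\in H,\ \lambda\ge1).
\end{equation}
\end{assumption}

We call an operator \emph{local} if it satisfies (\ref{eqn:local}). Averages of local operators are local, and every local operator satisfies
\begin{equation}\label{eqn:local2}
|P_\lambda Bz|_{-1}\le L\bigl(|P_{4\lambda}z|+\lambda^{-\beta}|z|\bigr).
\end{equation}

Solutions are mild solutions, continuous in $H$, and we write $u(t)=S_tu_0$. Cauchy--Schwarz in each coordinate gives
$$
\Bigl|\int_0^te^{-(t-t')A}g(t')\,dt'\Bigr|^2\le\frac12\int_0^t|g(t')|_{-1}^2\,dt' .
$$
Hence Picard iteration gives a unique local solution, which continues as long as it is bounded. The same inequality and Gronwall's lemma show that, while two solutions stay in the ball of radius $R+4$,
\begin{equation}\label{eqn:gronwall}
|u(t)|\le|u_0|+L\sqrt t,\qquad |u(t)-\tilde u(t)|\le2e^{L^2(t-t')}|u(t')-\tilde u(t')|\quad(t'\le t).
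\end{equation}

\begin{assumption}\label{assp:stat}
\begin{enumerate}
\item Under the prior $\pi$, $u_0=\sum_i\gamma_i\xi_ie_i$ is independent of $\vartheta$. Here $\gamma_i>0$, $\sum\gamma_i^2<\infty$, and the $\xi_i$ are i.i.d., with $E\xi_i^2\le1$ and a density of finite total variation $V$.
\item $\F_j(\theta)=\Obs_j(\vartheta,u|_{[t_0,T]})$ with $0<t_0\le T$. Each $\Obs_j$ is measurable, and $L_o$-Lipschitz on $C([t_0,T];H)$. If the solution does not exist up to time $T$ we put $\F(\theta)=0$ and $\sup_{t\le T}|u(t)|=\infty$.
\item The errors $\epsilon_j$ are i.i.d.\ and independent of $\theta$, with mean 0, variance 1 and an absolutely continuous density $\rho$ with $I_\rho=\int\rho'^2/\rho<\infty$.
\end{enumerate}
\end{assumption}

The tail of $u_0$ is $q=u_0-\Pi_ku_0$. Its law is $\pi_{>k}$, and
$$
E|q|\le\varepsilon_k:=\Bigl(\sum_{i>k}\gamma_i^2\Bigr)^{1/2}.
$$
The truncated prior $\pi_k$ is the law of $\Pi_k\theta$. A numerical solver is a measurable map $\F^n$, with mean error
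$$
K=\int\max_j|\F^n_j-\F_j|\,d\pi_k .
$$
Thus the solver is only assessed on truncated initial states.

Put $f_o(y|\eta)=\prod_j\sigma^{-1}\rho((y_j-\eta_j)/\sigma)$. As in \citet{Christen2017}, $\Q_y[\pi]$ is the theoretical posterior and $Z(y)=\int f_o(y|\F(\theta))\pi(d\theta)$ is its normalization constant. With $\F^n$ and $\pi_k$ we get $\Q^n_y[\pi_k]$ and $Z^n_k(y)$, and we drop $n$ when the solver is exact. Where a normalization constant vanishes we take the posterior equal to the prior. Finally,
$$
\mathrm{EABF}=\frac12\int|Z^n_k(y)-Z(y)|\,dy .
$$
The following two lemmas are standard.

\begin{lemma}\label{lem:joint}
If two joint laws of $(\theta,y)$ are at TV distance at most $b$, so are their $y$-marginals. The TV distance between their conditional laws given $y$, averaged over either $y$-marginal, is at most $2b$.
\end{lemma}

\begin{proof}
Taking marginals does not increase TV. If we give the second law the $y$-marginal of the first and keep its conditionals, we move it by at most $b$. The distance from the first law to this new law is the average in question.
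\end{proof}

\begin{lemma}\label{lem:noise}
$\|f_o(\cdot|\eta)-f_o(\cdot|\eta')\|_{TV}\le\frac{\sqrt{I_\rho m}}{2\sigma}\max_j|\eta_j-\eta_j'|$.
\end{lemma}

\begin{proof}
Along the segment from $\eta$ to $\eta'$, the derivative of $f_o$ has $L^1$ norm $\sigma^{-1}E|\sum_j(\eta_j-\eta_j')(\rho'/\rho)(\epsilon_j)|$. The variables $(\rho'/\rho)(\epsilon_j)$ are independent, with mean 0 and variance $I_\rho$. Apply Cauchy--Schwarz and integrate along the segment.
\end{proof}

\subsection{Remarks on Assumptions \ref{assp:eq} and \ref{assp:stat}}

\begin{itemize}
\item \textbf{The equation:} For $\beta=0$ the second inequality in (\ref{eqn:local}) follows from the first, so $N$ only has to be smooth and of half the order of $A$. No spectral gap, hyperbolicity or ergodicity is assumed.
\item \textbf{The prior:} Gaussian, Laplace, uniform and truncated normal coefficients are all allowed.
\item \textbf{Unknown diffusivity:} A factor in front of $A$ that ranges over a compact subset of $(0,\infty)$ can be included in $\vartheta$ by rescaling time.
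\end{itemize}

\section{Compensating for the discarded terms}\label{sec:comp}

This section is deterministic. Fix $\vartheta$ and $R$, let $L$ be as in assumption~\ref{assp:eq}, and put
\begin{equation}\label{eqn:consts}
\tau=\min\{t_0,(12L)^{-2}\},\qquad J=\lceil2\beta\rceil,\qquad c_0=4^{-2J-3}.
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(0,\tau;H)$ and $\|\cdot\|_*$ for that of $L^2(0,\tau;H_{-1})$. Constants $C$ in this section depend only on $L$ and $\beta$.

\subsection{A moving spectral cut}

For $\mu\ge1$ let
$$
\psi(t)=\mu(2-t/\tau),\qquad\Phi(t)=\int_0^t\psi,\qquad t_i=\tau\min\{1,(2-\lambda_i/\mu)_+\}.
$$
The cut $\psi$ descends from $2\mu$ to $\mu$ during $[0,\tau]$, and $t_i$ is the time at which it is closest to $\lambda_i$. Define $\G$ coordinatewise by
\begin{equation}\label{eqn:green}
(\G g)_i(t)=\int_{t_i}^t\exp\Bigl(\int_{t'}^t(\psi-\lambda_i)\Bigr)g_i(t')\,dt' .
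\end{equation}
Then $v=\G g$ solves $\dot v_i=(\psi-\lambda_i)v_i+g_i$. The operator $\G$ commutes with every $P_\lambda$. Also $v(0)\in P_{2\mu}H$, because $t_i=0$ when $\lambda_i\ge2\mu$.

\begin{lemma}\label{lem:green}
If $\|g\|_*<\infty$, then $\G g$ is continuous in $H$ and
\begin{gather*}
\|\G g\|\le\frac1{2L}\|g\|_*,\qquad\|(I-P_{4\mu})\G g\|\le\mu^{-1/2}\|g\|_*,\\
\sup_t|\G g(t)|\le\mu^{1/4}\|g\|_* .
\end{gather*}
\end{lemma}

\begin{proof}
If $t_i\le t'<t$ then $\lambda_i\ge\psi(t')$, and if $t<t'\le t_i$ then $\lambda_i\le\psi(t')$. In both cases
$$
\int_{t'}^t(\psi-\lambda_i)\le-\frac\mu{2\tau}(t-t')^2 .
$$
Let $v=\G g$. For $\lambda_i<4\mu$, Young's inequality and Cauchy--Schwarz give
$$
\|v_i\|_{L^2}\le3\sqrt{\frac\tau\mu}\,\|g_i\|_{L^2}\le6\sqrt{\frac\tau{\lambda_i}}\,\|g_i\|_{L^2},\qquad
v_i(t)^2\le\sqrt{\frac\tau\mu}\,\|g_i\|_{L^2}^2\le\frac{\sqrt\mu}{\lambda_i}\|g_i\|_{L^2}^2 .
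$$
For $\lambda_i\ge4\mu$ we have $t_i=0$, and the kernel in (\ref{eqn:green}) is at most $e^{-\lambda_i(t-t')/2}$. Hence
$$
\|v_i\|_{L^2}\le\min\{\tau,2/\lambda_i\}\|g_i\|_{L^2},\qquad v_i(t)^2\le\lambda_i^{-1}\|g_i\|_{L^2}^2 .
$$
This minimum is at most $\sqrt{2\tau/\lambda_i}$ and at most $(\mu\lambda_i)^{-1/2}$. Sum the squares over $i$ and use $6\sqrt\tau\le1/(2L)$. The series for $v$ converges uniformly in $t$, so $v$ is continuous.
\end{proof}

The next lemma shows that little passes from high to low frequencies.

\begin{lemma}\label{lem:leak}
Let $\mu\ge16L^2$, $\lambda\ge16\mu$ and $\lambda'=4^J\lambda$. Let $B(t)$ be local for each $t$, let $z\in L^2(0,\tau;H)$ and $Bz,g\in L^2(0,\tau;H_{-1})$, and suppose that $P_{\lambda'}z=P_{\lambda'}\G(Bz+g)$. Then
$$
\|P_\lambda z\|\le C\bigl(\mu^{-\beta}\|z\|+\|P_{\lambda'}g\|_*\bigr).
$$
\end{lemma}

\begin{proof}
Let $X$ be the sum in parentheses and $a(x)=\|P_xz\|$. By (\ref{eqn:local2}),
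$$
\|P_x(Bz+g)\|_*\le L(a(4x)+X)\qquad(\mu\le x\le\lambda').
$$
For $16\mu\le x\le\lambda'$, split $P_xz$ at $4\mu$ and apply the first two bounds of lemma~\ref{lem:green}:
$$
a(x)\le\tfrac12\bigl(a(16\mu)+X\bigr)+L\mu^{-1/2}\bigl(a(4x)+X\bigr).
$$
Since $a(16\mu)\le a(x)$ and $2L\mu^{-1/2}\le\frac12$, this gives $a(x)\le2X+2L\mu^{-1/2}a(4x)$. After $J$ iterations,
$a(\lambda)\le4X+(2L)^J\mu^{-J/2}\|z\|\le CX$.
\end{proof}

\subsection{The change of variables}

\begin{theorem}[Compensation]\label{teo:comp}
With assumption~\ref{assp:eq} there is $C_0=C_0(L,\beta)$ such that the following holds whenever $C_0\le\mu\le c_0\lambda_{k+1}$. There is a bijection $\Xi(u_0)=u_0+w(u_0)$ of $H$, with $w(u_0)\in P_{2\mu}H\subset\Pi_kH$, such that:
\begin{enumerate}
\item On the set of initial states with a given tail $q$, both $\sup|w|$ and the Lipschitz constant of $w$ are at most $\min\{\frac12,\,C\mu^{-\beta-1/4}|q|\}$.
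\item If $|u_0|\le R$ and $|q|\le\frac12$, then
$$
|S_\tau(\Pi_k\Xi u_0)-S_\tau u_0|\le e^{-\tau\mu}.
$$
\end{enumerate}
The map $\Xi$ and its inverse are jointly measurable in $(\vartheta,u_0)$.
\end{theorem}

\begin{proof}
We take $C_0\ge16L^4$. In steps 1 to 3, $|u_0|\le R+1$ and $|q|\le\frac12$. By (\ref{eqn:gronwall}), $u$ exists on $[0,\tau]$, satisfies $|u(t)|\le R+2$, and depends on $u_0$ with Lipschitz constant 3.

\emph{Step 1: a fixed point.} We look for a second solution of the form $u+e^{-\Phi}v$. Put
$$
v^0(t)=-e^{\Phi(t)}e^{-tA}q,\qquad M_u(v)=e^{\Phi}\bigl[N(t,u+e^{-\Phi}v)-N(t,u)\bigr],
$$
and consider the equation
\begin{equation}\label{eqn:fixed}
v=v^0+\G M_u(v)
\end{equation}
on the closed subset of $L^2(0,\tau;H)$ given by $\|v\|\le\mu^{-1/2}|q|$ and $|v(t)|\le1$ a.e. On this set $\|M_u(v)-M_u(v')\|_*\le L\|v-v'\|$. By lemma~\ref{lem:green}, the right side of (\ref{eqn:fixed}) has Lipschitz constant $\frac12$.

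Since $\lambda_{k+1}\ge4\mu$, we have $|v^0(t)|\le e^{-2\mu t}|q|$ and $\|v^0\|\le\frac12\mu^{-1/2}|q|$. So the right side of (\ref{eqn:fixed}) has norm at most $\mu^{-1/2}|q|$, and supremum at most $|q|(1+L\mu^{-1/4})\le1$. Therefore (\ref{eqn:fixed}) has a unique solution $v$ in the set, and $v$ is continuous.

Each coordinate satisfies $\dot v_i=(\psi-\lambda_i)v_i+M_u(v)_i$. Hence $\tilde u=u+e^{-\Phi}v$ solves the differential equation in (\ref{eqn:pde}), with
\begin{equation}\label{eqn:track}
\tilde u(0)=\Pi_ku_0+w_0(u_0),\qquad|\tilde u(\tau)-u(\tau)|\le e^{-\Phi(\tau)}\le e^{-\tau\mu}.
\end{equation}
Here $w_0(u_0)=(\G M_u(v))(0)=(\G P_{4\mu}M_u(v))(0)\in P_{2\mu}H$.

\emph{Step 2: the size of $w_0$.} We have $M_u(v)=Bv$, where $B$ is an average of derivatives $DN$ and so is local. The function $v^0$ has no component with eigenvalue below $4^{2J+3}\mu$. Lemma~\ref{lem:leak}, with $g=0$ and $\lambda=4^{J+3}\mu$, gives
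\begin{equation}\label{eqn:lowv}
\|P_{4^{J+3}\mu}v\|\le C\mu^{-\beta-1/2}|q| .
\end{equation}
By lemma~\ref{lem:green} and (\ref{eqn:local2}),
$$
|w_0(u_0)|\le\mu^{1/4}L\bigl(\|P_{16\mu}v\|+\mu^{-\beta}\|v\|\bigr)\le C\mu^{-\beta-1/4}|q| .
$$

\emph{Step 3: the Lipschitz constant of $w_0$.} Let $u_0'\ne u_0$ have the same tail, and let $u'$ and $v'$ correspond to it. Put $z=v-v'$ and $\delta=3|u_0-u_0'|$. Then
$$
M_u(v)-M_u(v')=B_1z,\qquad g:=M_u(v')-M_{u'}(v')=\delta B_2v',
$$
where $B_1$ is an average of derivatives $DN$ and
$$
B_2=\int_0^1\!\!\int_0^1D^2N\bigl(t,u'+a(u-u')+a'e^{-\Phi}v'\bigr)\bigl[\delta^{-1}(u-u'),\,\cdot\,\bigr]\,da\,da' .
$$
Both operators are local. The two fixed point equations share $v^0$, so $z=\G(B_1z+g)$. It follows that $\|z\|\le\frac12\|z\|+\frac12\delta\|v'\|$, and so $\|z\|\le\delta\mu^{-1/2}|q|$. By (\ref{eqn:local2}), and (\ref{eqn:lowv}) for $v'$,
$$
\|P_{4^{J+2}\mu}\,g\|_*\le C\delta\mu^{-\beta-1/2}|q| .
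$$
Lemma~\ref{lem:leak} with $\lambda=16\mu$ gives a bound of the same form for $\|P_{16\mu}z\|$. Therefore
$$
|w_0(u_0)-w_0(u_0')|\le\mu^{1/4}\|P_{4\mu}(B_1z+g)\|_*\le C\mu^{-\beta-1/4}|q|\,|u_0-u_0'| .
$$

\emph{Step 4: extension to $H$.} Let $w(u_0)=\min\{1,R+1-|u_0|\}\,w_0(u_0)$ if $|u_0|\le R+1$ and $|q|\le\frac12$, and $w(u_0)=0$ otherwise. Steps 2 and 3 give statement 1 when $C_0$ is large enough, and (\ref{eqn:track}) gives statement 2. On each set $\Pi_kH+q$ the map $\Xi$ is the identity plus a contraction, so it is a bijection of that set. All the objects above, including $\Xi^{-1}$, are limits of fixed point iterations of measurable maps.
\end{proof}

\subsection{Remarks on Theorem \ref{teo:comp}}

\begin{itemize}
\item \textbf{Why the cut moves:} For constant $\psi$ the usual bound for $\G$ is $\max_i\sqrt{\lambda_i}/|\lambda_i-\psi|$, which is small only inside a wide spectral gap. A moving cut resonates with each eigenvalue for a time of order $\sqrt{\tau/\mu}$ only. This offsets the factor $\sqrt\mu$ lost in the nonlinearity.
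\item \textbf{Computation:} The contraction (\ref{eqn:fixed}) does not involve the data, the noise or the observation operators.
\end{itemize}

\section{Expected Bayes factors and posterior error}\label{sec:EABF}

Let $\widehat\Q^n_{y,k}$ be the law of the output of the following procedure. Draw $(\vartheta,a)$ from the truncated numerical posterior $\Q^n_y[\pi_k]$. Independently draw a tail $q$ from its prior $\pi_{>k}$. Return $(\vartheta,\Xi^{-1}(a+q))$.

\begin{theorem}\label{teo:main}
Take assumptions \ref{assp:eq} and \ref{assp:stat}. Fix $R$, let $L,\tau,c_0,C_0$ be as in section~\ref{sec:comp}, and let $C_0\le\mu\le c_0\lambda_{k+1}$. Then
$$
\mathrm{EABF}\le b_*\qquad\text{and}\qquad\int\bigl\|\widehat\Q^n_{y,k}-\Q_y[\pi]\bigr\|_{TV}\,Z(y)\,dy\le2b_*,
$$
where
\begin{align}
b_*={}&\pi\Bigl(\sup_{t\le T}|u(t)|>R\Bigr)
+C\varepsilon_k\Bigl(1+\mu^{-\beta-1/4}\sum_{\lambda_i<2\mu}(1+\gamma_i^{-1})\Bigr)\nonumber\\
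&+C\Bigl(1+\frac{\sqrt m}\sigma\Bigr)e^{L^2T-\tau\mu}+\frac{\sqrt{I_\rho m}}{2\sigma}K\label{eqn:main}
\end{align}
and $C$ depends only on $L,\beta,V,I_\rho$ and $L_o$.
\end{theorem}

\begin{proof}
Put $\Delta=2e^{L^2T-\tau\mu}$. We may assume $\Delta\le1$, since otherwise $b_*\ge1$ for $C\ge2$. Draw $\theta\sim\pi$ and consider four joint laws:
$$
\begin{array}{lll}
\Q_1:&\text{the law of }(\Xi\theta,y),&y\sim f_o(\cdot\,|\F(\theta));\\
\Q_2:&\text{the law of }(\Xi\theta,y),&y\sim f_o(\cdot\,|\F(\Pi_k\Xi\theta));\\
\Q_3:&\text{the law of }(\theta,y),&y\sim f_o(\cdot\,|\F(\Pi_k\theta));\\
\Q_4:&\text{the law of }(\theta,y),&y\sim f_o(\cdot\,|\F^n(\Pi_k\theta)).
\end{array}
$$

Suppose that $\sup_{t\le T}|u(t)|\le R$ and $|q|\le\frac12$. By theorem~\ref{teo:comp} and (\ref{eqn:gronwall}), from time $\tau$ on the solution started at $\Pi_k\Xi u_0$ is within $\Delta$ of $u$, as long as it stays in the ball of radius $R+4$. Since $\Delta\le1$, it stays in that ball up to time $T$. As $\tau\le t_0$, lemma~\ref{lem:noise} and Markov's inequality give
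$$
\|\Q_1-\Q_2\|_{TV}\le\pi\Bigl(\sup_{t\le T}|u(t)|>R\Bigr)+2\varepsilon_k+\frac{\sqrt{I_\rho m}}{2\sigma}L_o\Delta .
$$

The laws $\Q_2$ and $\Q_3$ have the same conditional law of $y$ given the first component. Their distance is therefore $\|\pi\circ\Xi^{-1}-\pi\|_{TV}$. Condition on $\vartheta$ and on the coordinates with $\lambda_i\ge2\mu$. These are not changed by $\Xi$ and they determine $q$. The other coordinates are independent, with densities of total variation $V/\gamma_i$. By statement 1 of theorem~\ref{teo:comp} and lemma~\ref{lem:push},
$$
\|\Q_2-\Q_3\|_{TV}\le C\mu^{-\beta-1/4}\,E|q|\sum_{\lambda_i<2\mu}(1+V/\gamma_i).
$$
Lemma~\ref{lem:noise} bounds $\|\Q_3-\Q_4\|_{TV}$ by the last term of (\ref{eqn:main}). Thus $\|\Q_1-\Q_4\|_{TV}\le b_*$.

The $y$-marginals of $\Q_1$ and $\Q_4$ are $Z$ and $Z^n_k$. Their conditional laws given $y$ are $\Q_y[\pi]\circ\Xi^{-1}$ and $\Q^n_y[\pi_k]\otimes\pi_{>k}$. Apply lemma~\ref{lem:joint}, and then map both conditional laws by $\Xi^{-1}$.
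\end{proof}

\subsection{Remarks on Theorem \ref{teo:main}}

\begin{itemize}
\item \textbf{The gain:} The tail size $\varepsilon_k$ is not multiplied by $\sqrt m/\sigma$ or by $e^{L^2T}$. These large factors multiply only the exponentially small quantity $e^{-\tau\mu}$.
\item \textbf{Physical parameters:} $\Xi$ does not move $\vartheta$. So the posterior of $\vartheta$ in the plain truncated model has expected TV error at most $2b_*$.
\item \textbf{Predictions:} Count future observations among the $m$, with $T$ large enough to cover them. By the EABF bound and lemma~\ref{lem:joint}, their predictive law in the plain truncated model has expected TV error at most $2b_*$. The map $\Xi$ has to be computed only if the initial state itself is wanted with TV accuracy.
\end{itemize}

\section{Using the Fourier base: the number of terms}\label{sec:base}

Consider on the torus $\T^d$ the system
\begin{equation}\label{eqn:torus}
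\partial_tu=\Delta u+\mathbb P\,\Gamma(x,u,\nabla u),\qquad u(t,x)\in\R^p,
\end{equation}
where $\Delta$ is now the Laplacian and $\Gamma$ is a known smooth function. The operator $\mathbb P$ is either the identity or, when $p=d\ge2$, the projection on divergence free fields of mean zero. Take $H=\mathbb PH^s(\T^d)$ and $A=1-\Delta$, and let $e_i$ be the real Fourier modes, normalized in $H^s$. Then $\lambda_i\asymp i^{2/d}$, and $|\cdot|_{-1}$ is the $H^{s-1}$ norm.

\begin{assumption}\label{assp:torus}
Assumption~\ref{assp:stat} holds with an integer $s>1+d/2$ and with $\gamma_i\asymp i^{-r}$ for some $r>1/2$. On a time interval $\mathcal I$, equal to $[0,T_*]$ or to $[0,\infty)$, the solutions started in any bounded subset of $H$ exist and are uniformly bounded. The final time $T$ belongs to $\mathcal I$.
\end{assumption}

This includes all the periodic Mat\'ern priors with draws in $H^s$.

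\begin{lemma}\label{lem:torus}
Equation (\ref{eqn:torus}) satisfies assumption~\ref{assp:eq} with $\beta=\frac{s-1}2-\frac d4$.
\end{lemma}

\begin{proof}
Here $N(u)=u+\mathbb P\,\Gamma(x,u,\nabla u)$. Since $s-1>d/2$, the space $H^{s-1}$ is an algebra. Composition with a smooth function is a smooth map on it, with all derivatives bounded on bounded sets \citep[by the Moser estimates, see][chap.~13]{Taylor2011}. So both operators $B$ in assumption~\ref{assp:eq} have the form $\mathbb P(a_0z+\sum_la_l\partial_lz)$, with coefficients bounded in $H^{s-1}$. It remains to check the second inequality in (\ref{eqn:local}).

Let $a$ and $\zeta$ have $H^{s-1}$ norm at most 1, and let $\zeta$ contain only frequencies $\omega'$ with $1+|\omega'|^2\ge4\lambda$. If $1+|\omega|^2<\lambda$ then $|\omega-\omega'|\ge\sqrt\lambda$. By Cauchy--Schwarz, the Fourier coefficient of $a\zeta$ at $\omega$ is at most $C\lambda^{-(s-1)}$. There are at most $C\lambda^{d/2}$ such $\omega$, each with weight at most $\lambda^{(s-1)/2}$. This part of $a\zeta$ therefore has $H^{s-1}$ norm at most $C\lambda^{-\beta}$. Finally, $\mathbb P$ is a bounded Fourier multiplier.
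\end{proof}

\subsection{How many terms are sufficient}

\begin{theorem}\label{teo:upper}
Take assumption~\ref{assp:torus}, and put
$$
\LL=1+T+\log\Bigl(1+\frac{\sqrt m}\sigma\Bigr),\qquad
\alpha=\begin{cases}d/2&\text{if }s\ge2d+1,\\ d(1+r)/(2r-1)&\text{otherwise.}\end{cases}
$$
For every $b>0$ there is $C_b$ such that, if $k\ge C_b\LL^\alpha$, the conclusions of theorem~\ref{teo:main} hold, for a suitable $R$ and $\mu$, with
$$
b_*\le b+\frac{\sqrt{I_\rho m}}{2\sigma}K .
$$
The constant $C_b$ depends only on $b$, the equation, $\mathcal I$, the prior, $t_0$, $L_o$ and $I_\rho$.
\end{theorem}

\begin{proof}
Choose $R$ with $\pi(\sup_{t\in\mathcal I}|u(t)|>R)\le b/3$. This fixes $L$ and $\tau$. Let $\mu=C_1\LL$ with $C_1\ge C_0$, and let $k\ge C_2\mu^\alpha$. Since $\alpha\ge d/2$, we can fix $C_2\ge1$ so that $\mu\le c_0\lambda_{k+1}$. The third term of (\ref{eqn:main}) is at most $Ce^{(L^2-\tau C_1)\LL}$.

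Next, $\varepsilon_k\le Ck^{1/2-r}\le C\mu^{\alpha(1/2-r)}$, and the sum in (\ref{eqn:main}) is at most $C\mu^{d(1+r)/2}$. If $s\ge2d+1$, the product of these two bounds is $C\mu^{3d/4}$, while $\beta\ge3d/4$ by lemma~\ref{lem:torus}. Otherwise the product is a constant. In both cases the second term of (\ref{eqn:main}) is at most $C(\mu^{\alpha(1/2-r)}+\mu^{-1/4})$. For $C_1$ large, the second and third terms are each at most $b/3$.
\end{proof}

\subsection{How many terms are necessary}

In the \emph{grid design}, $T$ and $\sigma$ are fixed and all components of $u(T)$ are observed on a uniform grid of $D^d$ points. Thus $m=pD^d$, and we let $D\to\infty$. The lower bound holds for any choice of base and of coefficient law in the approximate prior.

\begin{theorem}\label{teo:lower}
Take assumption~\ref{assp:torus} and the grid design. Let $\tilde\pi_m$ be priors carried by subspaces $W_m\subset H$ of dimension $k_m=o((\log m)^{d/2})$, such that the laws of $|u_0|$ are tight. Let $\tilde Z_m$ be the corresponding normalization constant, with the exact FM. Then
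$$
\frac12\int|\tilde Z_m(y)-Z(y)|\,dy\longrightarrow1 .
$$
In particular this holds for $\tilde\pi_m=\pi_{k_m}$.
\end{theorem}

\begin{proof}
Fix $R$ and let $U$ be the ball of radius $R$ in $H$. Let $\hat u(y)$ and $\delta\asymp m^{-a}$ be as in lemma~\ref{lem:reg}. Measure distances between final states in $H^{s-1}$, and define the event
$$
E_m=\{y:\ \operatorname{dist}(\hat u(y),S_T(W_m\cap U))\le\delta\}.
$$
By lemma~\ref{lem:reg}, $\int_{E_m}\tilde Z_m\ge\tilde\pi_m(U)-o(1)$ and
\begin{equation}\label{eqn:test}
\int_{E_m}Z\le\pi(U^c)+o(1)+\pi\bigl(u_0\in U,\ \operatorname{dist}(S_Tu_0,S_T(W_m\cap U))\le2\delta\bigr).
\end{equation}
By (\ref{eqn:gronwall}), $S_T$ is Lipschitz on $U$. So on the last event $S_Tu_0$ lies in one of at most $(C/\delta)^{k_m}$ fixed balls of radius $4\delta$.

Let $C_3$ be the constant of lemma~\ref{lem:back} for solutions started in $U$. Choose $\lambda$ with $e^{C_3\lambda}=\delta^{-1/3}$, and let $l=\dim P_\lambda H\asymp(\log m)^{d/2}$. Condition on the coordinates of $u_0$ beyond the $l$th. By lemma~\ref{lem:back}, the $u_0\in U$ that are sent into one given ball form a set of diameter at most $8\delta^{2/3}$. The first $l$ coordinates are independent, with densities bounded by $V/\gamma_i\le Cl^r$. So this set has conditional probability at most $(Cl^r\delta^{2/3})^l$, which is below $\delta^{l/2}$ for large $m$.

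The last term of (\ref{eqn:test}) is thus at most $(C/\delta)^{k_m}\delta^{l/2}$. This tends to 0 whenever $k_m\le l/4$, which holds for large $m$. The TV distance is then at least $\tilde\pi_m(U)-\pi(U^c)-o(1)$. Let $R\to\infty$.
\end{proof}

\subsection{The effective dimension}

\citet{Christen2017} give the number of terms $\kappa$ a Poisson prior $h$, so that $P(\kappa=j|y)\propto h(j)Z_j(y)$. We can now locate this posterior when the true initial state is an infinite series.

\begin{corollary}\label{cor:dim}
Take assumption~\ref{assp:torus} with $s\ge2d+1$, bounded $\xi_i$, Gaussian noise and the grid design. Let the data have density $Z$. There are $0<c<C$ such that, in probability,
$$
P\bigl(c(\log m)^{d/2}\le\kappa\le C(\log m)^{d/2}\,\big|\,y\bigr)\longrightarrow1 .
$$
\end{corollary}

\begin{proof}
Since the $\xi_i$ are bounded, there is $R$ with $\sup_{t\le T}|u(t)|\le R$ $\pi$-a.s. In the proof of theorem~\ref{teo:upper} take $\mu=\tau^{-1}\log m$ and $k_1=\lceil C_2\mu^{d/2}\rceil$ terms. Then $b_*\to0$, and so $Z_{k_1}(y)/Z(y)\to1$ in probability.

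In the proof of theorem~\ref{teo:lower} take $W_m=\Pi_{k_0}H$ with $k_0=\lfloor l/4\rfloor$. Then $\int_{E_m}Z\to0$. Also $\int_{E_m^c}Z_j\le2\exp(-c'm^{2a})$ for all $j\le k_0$, by lemma~\ref{lem:reg}. Now
$$
P(\kappa\notin(k_0,k_1]\,|\,y)\le\frac{Z(y)}{Z_{k_1}(y)}\sum_{j\notin(k_0,k_1]}\frac{h(j)Z_j(y)}{h(k_1)Z(y)} .
$$
The expectation of the sum, restricted to $E_m^c$, is at most
$$
\frac{2\exp(-c'm^{2a})+\sum_{j>k_1}h(j)}{h(k_1)} .
$$
This tends to 0, because $h$ is Poisson, $k_1\to\infty$ and $-\log h(k_1)=O(k_1\log k_1)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The Navier--Stokes equations}

Let $d=p=2$ and $\Gamma=f(x)-(u\cdot\nabla)u$, with a smooth forcing $f$ of any size, and let $\mathbb P$ be the projection on divergence free fields of mean zero. Solutions started in a bounded subset of $H^s$ stay in a bounded subset for all time \citep{Temam1995}, so we may take $\mathcal I=[0,\infty)$.

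Take a Mat\'ern prior with draws in $H^5$, and observe the velocity at arbitrary places and at arbitrary times in $[t_0,T]$. By theorem~\ref{teo:upper}, the rule
$$
k\ge C_b\Bigl(1+T+\log\bigl(1+\sqrt m/\sigma\bigr)\Bigr),\qquad K\le\frac{2b\sigma}{\sqrt{I_\rho m}}
$$
gives $\mathrm{EABF}\le2b$ and an expected posterior TV error of at most $4b$. This holds however chaotic the flow is. By theorem~\ref{teo:lower}, $\log m$ cannot be replaced by anything of smaller order.

In three dimensions theorem~\ref{teo:main} still applies, by lemma~\ref{lem:torus}. Its first term is the prior probability that the $H^s$ norm exceeds $R$ by time $T$.

\subsection{A growth equation where linear reductions fail}\label{sec:growth}

Consider $\partial_tu=\partial_x^2u+(\partial_xu)^2$ on $\T^1$, with a Gaussian prior as in assumption~\ref{assp:torus}, $s=3$ and the grid design. The function $e^u$ solves the heat equation. So bounded sets of initial states give bounded solutions, and $\mathcal E(u)=\int e^u\,dx$ is conserved. By theorem~\ref{teo:upper}, order $\sqrt{\log m}$ terms are enough to recover $\Q_y[\pi]$ in TV.

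A \emph{linear reduction of rank $k$} is a probability measure
$$
g(\ell_1(u_0),\dots,\ell_k(u_0))\,\pi(du_0),
$$
where the $\ell_i$ are measurable linear functionals. Both $g$ and the $\ell_i$ may depend on $y$. This is the form of the approximations in \citet{Cui2014} and \citet{Zahm2022}. It is also the form of $\Q_y[\pi_k]\otimes\pi_{>k}$.

\begin{proposition}\label{prop:linear}
In this example there is $a'>0$ such that, for every $b<1$, with prior predictive probability tending to 1, all linear reductions of rank at most $m^{a'}$ are at TV distance more than $b$ from $\Q_y[\pi]$.
\end{proposition}

\begin{proof}
Fix $R$, take $\hat u$ and $\delta\asymp m^{-a}$ from lemma~\ref{lem:reg}, and put
$$
U_y=\{u_0:\ |u_0|\le R,\ |\mathcal E(u_0)-\mathcal E(\hat u(y))|\le C_R\delta\}.
$$
The functional $\mathcal E$ is conserved, and it is Lipschitz on bounded subsets of $H^{s-1}$. So for a suitable $C_R$,
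\begin{equation}\label{eqn:slab}
\int\Q_y[\pi](U_y^c)\,Z(y)\,dy\le\pi(|u_0|>R)+o(1).
\end{equation}

Let $\nu$ be a linear reduction of rank $k$. Choose $z=\sum_{i\le k+1}c_i\gamma_ie_i$ with $\sum c_i^2=1$ and $\ell_1(z)=\dots=\ell_k(z)=0$. Then $\|z\|_{L^2}\ge c(k+1)^{-r-s}$. Under $\pi$ we can write $u_0=u^\perp+\zeta z$, with $\zeta$ a centered Gaussian variable of fixed variance, independent of $u^\perp$. The density of $\nu$ depends only on $u^\perp$, so the same holds under $\nu$.

Given $u^\perp$, the values of $\zeta$ with $|u_0|\le R$ form an interval, on which $\partial_\zeta^2\mathcal E(u_0)\ge c_R\|z\|_{L^2}^2$. A function with this lower bound on its second derivative is within $C_R\delta$ of a given value on a set of length at most $C_R'\sqrt\delta/\|z\|_{L^2}$. Hence
$$
\nu(U_y)\le C_R''\sqrt\delta\,(k+1)^{r+s}.
$$
With $a'=a/(4r+4s)$ this tends to 0, uniformly in $y$ and $\nu$. Combine it with (\ref{eqn:slab}) and Markov's inequality, and let $R\to\infty$.
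\end{proof}

So $\Xi$ cannot be omitted from theorem~\ref{teo:main}. Nor could theorem~\ref{teo:upper} be proved by showing that the mean FM error of truncation is $o(\sigma/\sqrt m)$. By lemmas \ref{lem:joint} and \ref{lem:noise}, that would make $\Q_y[\pi_k]\otimes\pi_{>k}$ accurate.

\subsection{The dependence on the final time}\label{sec:time}

Under assumption~\ref{assp:eq}, the term $L^2T$ in (\ref{eqn:main}) cannot be replaced by $o(T)$. To see this take $\lambda_i=i^2$, $\gamma_i=1/i$, standard Gaussian coefficients and noise, $\sigma=m=1$ and $t_0=\frac12$. For each $k\ge1$ we build a linear equation with $N(t,u)=B(t)u$.

For $j=k+1,k,\dots,2$ in turn, let
$$
Be_j=(2j-1)e_j+je_{j-1},\qquad Be_{j-1}=-je_j,
$$
and let $B$ vanish on the other modes. On the span of $e_{j-1}$ and $e_j$ the solution decays at rate $(j-1)^2$ and rotates at speed $j$. Keep this $B$ for a quarter turn, which takes less than $2/j$. After these stages the first coordinate is the initial coordinate $\gamma_{k+1}\xi_{k+1}$, multiplied by a factor between $e^{-k(k+1)}$ and 1. Then let $Be_1=2e_1$, with $B$ zero on the other modes, until the time $T$ at which the first coordinate equals $\xi_{k+1}$. Observe that coordinate.

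We have $T\le4\lambda_{k+1}$ and $\sup_{t\le T}|u(t)|\le|u_0|+|\xi_{k+1}|$. The operators $B:H\to H_{-1}$ are uniformly bounded, and $P_\lambda B(I-P_{4\lambda})=0$. So assumption~\ref{assp:eq} holds with $\beta=1$ and constants independent of $k$. Yet $Z$ is $N(0,2)$ and $Z_k$ is $N(0,1)$ for every $k$. With $o(T)$ in the exponent, $\mu=c_0\lambda_{k+1}$ and $R$ large, the bound (\ref{eqn:main}) would fall below their distance as $k\to\infty$.

\section{Discussion}\label{sec:diss}

The proposal of \citet{Christen2017} is to judge an approximation by its effect on the law of the data. For prior truncation in parabolic problems this criterion can be met with exponentially fewer terms than a criterion based on the FM error. The discarded terms may change the solution by much more than the data can resolve. But they change it almost exactly as a small displacement of the retained terms would, and the prior barely registers that displacement.

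The results have several limits. The guarantees are averages over the prior predictive distribution, and are not statements about every data set or every true initial state. Observations must start at a positive time. The order $(\log m)^{d/2}$ is proved sufficient only for priors with draws in $H^{2d+1}$, and we do not claim that this threshold is optimal. The constants grow with the size of the solutions and are not meant for direct numerical use. We have bounded the dimension of the posterior to be sampled, and not the cost of sampling it or of solving the PDE to tolerance $K$. Finally, section~\ref{sec:time} shows that the dependence on $T$ is optimal over the abstract class, with time dependent coefficients. We do not know whether it is optimal for the Navier--Stokes equations.

\appendix

\section{Auxiliary lemmas}

These three lemmas are of known types. We prove them in the forms used above.

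\begin{lemma}\label{lem:push}
Let $p=\prod_{i\le l}p_i$ be a probability density on $\R^l$, where $p_i$ has total variation $V_i$. Let $w:\R^l\to\R^l$ have supremum norm and Lipschitz constant at most $\delta\le\frac12$. If $X$ has density $p$, the laws of $X$ and $X+w(X)$ are at TV distance at most $\delta\sum_i(1+V_i)$.
\end{lemma}

\begin{proof}
It is enough to bound $|E\phi(X+w(X))-E\phi(X)|$ by twice this quantity, for $\phi\in C^1_c$ with $|\phi|\le1$. By mollification we may assume that $w$ is smooth. For $0\le t\le1$ the map $\Psi_t(x)=x+tw(x)$ is a diffeomorphism. Put $\phi_t=\phi\circ\Psi_1\circ\Psi_t^{-1}$ and $w_t=w\circ\Psi_t^{-1}$. Then $|w_t|\le\delta$, $|\operatorname{div}w_t|\le2l\delta$ and
$$
\partial_t\phi_t=-w_t\cdot\nabla\phi_t=-\operatorname{div}(\phi_tw_t)+\phi_t\operatorname{div}w_t .
$$
Integration by parts in each coordinate gives $|\frac d{dt}\int\phi_tp|\le\delta\sum_iV_i+2l\delta$. Since $\phi_0=\phi\circ\Psi_1$ and $\phi_1=\phi$, the result follows.
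\end{proof}

The next lemma is the Dirichlet quotient argument of \citet{Bardos1973}; see \citet{NicklTiti2024} for its use in Bayesian data assimilation.

\begin{lemma}\label{lem:back}
With assumption~\ref{assp:eq}, let $u$ and $u'$ be solutions that stay in the ball of radius $R+4$ on $[0,T]$. If $u_0-u_0'\in P_\lambda H$ with $\lambda\ge1$, then
$$
|u(T)-u'(T)|_{-1}\ge e^{-C_3\lambda}|u_0-u_0'|,
$$
where $C_3$ depends only on $L$ and $T$.
\end{lemma}

\begin{proof}
Assume $u_0\ne u_0'$ and let $x=A^{-1/2}(u-u')$. Then $\dot x+Ax=g$ with $|g|\le L|x|_1$. Since $g$ is bounded in $H$ and $x(0)\in H_1$, both $\dot x$ and $Ax$ lie in $L^2(0,T;H)$. While $x\ne0$, the quotient $\Lambda=|x|_1^2/|x|^2\ge1$ is absolutely continuous and
$$
\frac12\dot\Lambda=\frac{-|(A-\Lambda)x|^2+\langle(A-\Lambda)x,g\rangle}{|x|^2}\le\frac{|g|^2}{4|x|^2}\le\frac{L^2}4\Lambda .
$$
So $\Lambda\le\lambda e^{L^2T/2}$. Moreover $\frac d{dt}\log|x|\ge-\Lambda-L\sqrt\Lambda\ge-(1+L)\Lambda$. Hence $x$ does not vanish on $[0,T]$, and $|x(T)|\ge e^{-C\lambda}|x(0)|$. Finally $|x(0)|\ge\lambda^{-1/2}|u_0-u_0'|$.
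\end{proof}

\begin{lemma}\label{lem:reg}
Take assumption~\ref{assp:torus} and the grid design. There are an estimator $\hat u(y)$ and numbers $\delta\asymp m^{-a}$, with $a>0$, such that for every $R$
$$
\sup_{|u_0|\le R}P\bigl(\|\hat u(y)-S_Tu_0\|_{H^{s-1}}>\delta\,\big|\,u_0\bigr)\longrightarrow0 .
$$
For Gaussian noise and large $m$ this supremum is at most $2\exp(-c'm^{2a})$, with $c'>0$.
\end{lemma}

\begin{proof}
Let $M=D^{1/(2s+d+2)}$ and $\delta=M^{-1/2}$. Let $\hat u$ be the trigonometric polynomial with coefficients $D^{-d}\sum_xy_xe^{-\mathrm i\omega\cdot x}$ for $|\omega|\le M$, where $x$ runs over the grid.

The states $S_Tu_0$ are bounded in $H^s$, and so in $C^1$. The omitted frequencies contribute at most $C/M$ in $H^{s-1}$. Each retained coefficient is a Riemann sum, with bias at most $CM/D$ and variance at most $CD^{-d}$. So the bias of $\hat u$ has norm at most $C/M+CM^{s+d/2}/D\le C/M$. Its random part $\zeta$ satisfies
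$$
v:=E\|\zeta\|_{H^{s-1}}^2\le CM^{2s-2+d}D^{-d}\le C/M^2 .
$$
Chebyshev's inequality gives the first claim. If $\zeta$ is Gaussian, then $E\exp(\|\zeta\|_{H^{s-1}}^2/(4v))\le2$, and Markov's inequality gives the bound $2e^{-cM}$. Since $M\asymp m^{2a}$, the second claim follows.
\end{proof}

\end{document}
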